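# Efficient Algorithms for Maximum Weight Matroid Matchings with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a graph with $n$ vertices, $m$ edges and weights in $\{1,\dots,W\}$. Huang and Kavitha showed that a maximum weight matching can be found with high probability in $O(Wn^\omega)$ time. We show that this bound survives, up to polylogarithmic factors, when the matched vertices must also be independent in a given linear matroid. The previous algebraic bound for this problem was $\tilde O(Wmn^\omega)$.

More generally, we solve weighted linear matroid parity with $m\ge n$ lines in dimension $n$ and nonnegative integer weights in $\tilde O((m+\mathrm{OPT})\,n^{\omega-1})$ operations, where $\mathrm{OPT}\le Wn/2$ is the optimal weight. The weights thus add to the best known cost of the cardinality problem, instead of multiplying it. We also find shortest disjoint $\mathcal S$-paths with integer lengths in $\{0,\dots,W\}$ in $\tilde O(m+Wn^\omega)$ time.

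The algorithms are Monte Carlo, matroids are given by matrices, and field operations have unit cost. We do not improve the fastest known running time for unconstrained matchings.

## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and $m$ edges with weights in $\{1,\dots,W\}$. Let $D$ be a matrix over a field $\mathbb F$ with one column per vertex and $r\le n$ rows. A *matroid matching* is a matching of $G$ whose covered vertices have linearly independent columns in $D$. We seek one of maximum weight. When $D$ is the identity, this is the ordinary maximum weight matching problem.

In the general form of the problem, called *linear matroid parity*, the edges are replaced by $m$ *lines*. Line $i$ is a pair $(\alpha_i,\beta_i)$ of nonzero vectors in $\mathbb F^n$ and has weight $w_i$. A set $M$ of lines is a *matching* if the $2|M|$ vectors $D\alpha_i,D\beta_i$ with $i\in M$ are linearly independent. An edge $uv$ corresponds to the pair of unit vectors $(e_u,e_v)$. The problem contains nonbipartite matching, linear matroid intersection and Mader's path packing [Lov80, Sch03].

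Huang and Kavitha [HK12] proved that in graphs, weights up to $W$ cost at most a factor $W$ over the cardinality problem. This gave their $O(Wn^\omega)$ bound, where $\omega<2.38$ is the exponent of matrix multiplication. A factor $W$ also suffices for matroid intersection [HKK19]. For parity the known gap is wider: Cheung, Lau and Leung [CLL14] solve the cardinality problem in $O(mn^{\omega-1})$ operations, but need $\tilde O(Wmn^\omega)$ with weights. Table 1 lists the earlier weighted bounds known to us.

| Weighted problem | Earlier bounds | This paper |
|---|---|---|
| Matroid matching in a graph; graphic matroid parity; shortest disjoint $\mathcal S$-paths | $\tilde O(Wmn^\omega)$ from [CLL14]; $O(m^3n)$ from [IK22] | $\tilde O(m+Wn^\omega)$ |
| Linear matroid parity | $\tilde O(Wmn^\omega)$ [CLL14]; $O(m^3n)$ [IK22] | $\tilde O((m+\mathrm{OPT})n^{\omega-1})$ |
| Linear matroid intersection | $\tilde O(Wmn^{\omega-1})$ [HKK19]; $\tilde O(mn^{1.77}\log W)$ [GX96] | $\tilde O((m+\mathrm{OPT})n^{\omega-1})$ |

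*Table 1: The cost of finding an optimal solution when $m\ge n$. The algorithms of [IK22] and [GX96] are deterministic and remain faster when $W$ is very large.*

There are two established approaches to weighted parity. The primal-dual algorithm of Iwata and Kobayashi [IK22] maintains nested blossoms and their dual variables. The algebraic approach [CGM92, CLL14] reads the optimal weight from the degree of a Pfaffian. Fast polynomial determinants [Sto03] give this *value* cheaply, so the expensive part is recovering a *solution*. For graphs, Cygan, Gabow and Sankowski [CGS15] recover one by reconstructing the blossoms of an optimal dual solution.

### 1.1 Our Contributions and Technique

We recover an optimal solution without any dual solution or blossom structure. Our first result extends the algebraic bound of [HK12] from the free matroid to every linear matroid.

**Theorem 1.1.** *Given a simple graph on $n$ vertices with edge weights in $\{1,\dots,W\}$ and a matrix $D$ as above, a maximum weight matroid matching can be found with high probability in $\tilde O(Wn^\omega)$ operations.*

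The problem includes testing an $n\times n$ matrix for nonsingularity, even when $W=1$. The exponent $\omega$ therefore cannot be lowered without speeding up that test.

Theorem 1.1 is a special case of the next result. Let $|\alpha|$ denote the number of nonzero entries of $\alpha$, and put
$$\tau=\sum_{i=1}^m\min\{|\alpha_i|\,|\beta_i|,\ n^{\omega-1}\}.$$
For graphs and for graphic matroids, $\tau=O(m)$.

**Theorem 1.2.** *Consider a linear matroid parity instance with weights in $\{0,\dots,W\}$, $W\ge1$, whose vectors are given as lists of nonzero entries. With high probability, $\tilde O(\tau+Wn^\omega)$ operations suffice to find a maximum weight matching. The same bound holds for finding a maximum or minimum weight matching of a prescribed size $k$, or reporting that no matching of that size exists.*

When $m$ is much larger than $n$, this beats even $W$ times the cardinality bound of [CLL14]. If we pay for dense vectors, the largest weight can also be replaced by an average weight.

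**Theorem 1.3.** *For nonnegative integer weights, a maximum weight matching in a linear matroid parity instance can be found with high probability in $\tilde O((m+n+\mathrm{OPT})\,n^{\omega-1})$ operations, where $\mathrm{OPT}$ is its weight. For arbitrary nonnegative weights and $0<\varepsilon<1$, a matching of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found with high probability in $\tilde O((m+n/\varepsilon)\,n^{\omega-1})$ operations.*

Finally, let a set $T\subseteq V$ of terminals be partitioned into classes. An *$\mathcal S$-path* joins terminals of different classes and has no terminal in its interior.

**Corollary 1.4.** *In a graph with edge lengths in $\{0,\dots,W\}$, $W\ge1$, we can find $k$ vertex-disjoint $\mathcal S$-paths of minimum total length, or report that there are none, with high probability in $\tilde O(m+Wn^\omega)$ time.*

The technique is as follows. Call a set of lines *extendable* if some optimal solution contains it. Extendable sets are closed under taking subsets and have size at most $n/2$. Suppose we scan $n$ random lines, each extendable by itself, and greedily keep an extendable set. In expectation, this halves the number of lines that can still be added. So $O(\log m)$ iterations are expected to suffice.

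Each iteration needs two routines. The *filter* tests all $m$ lines separately. It reads a single coefficient of a rational function for each line, which is why $W$ does not multiply $m$. The *scan* makes $n$ tests, each depending on the earlier answers. It works recursively on Schur complements, stored as matrix fractions whose total degree does not grow as their order shrinks.

Several ingredients are borrowed:

- The test for a single line follows Rabin and Vazirani [RV89].
- Recursion on Schur complements follows [MS04, Har09, CLL14].
- Obtaining all single tests by reversing a circuit follows [CGS15].
- The sampling argument is of the sample-and-prune kind [Cla95, KMVV13].
- The polynomial matrix tools come from [JV05, GSSV12, ZLS12, ZLS15].

Our contribution is to apply the sampling to the subsets of optimal solutions, and to implement both routines at about the cost of one determinant.

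### 1.2 Related Work

For unconstrained graphs, Pettie [Pet12] simplified the reduction of [HK12], and Duan, Pettie and Su [DPS18] gave an $O(m\sqrt n\log(nW))$ algorithm. Combining [HK12] with the recently announced almost-linear cardinality algorithm [OAI26] gives time $W(m+n)^{1+o(1)}$. Our results do not improve on that bound. They extend the algebraic theorem of [HK12] to a larger class of problems, and they are not black-box reductions.

Lovász gave the algebraic formulation of linear matroid parity [Lov79] and the first polynomial algorithm (see [Lov80]). Gabow and Stallmann [GS86] gave a deterministic $O(mn^\omega)$ algorithm. Recent work on the cardinality problem includes [HI26] and, for graphic matroids, [Ter26]. We claim no improvement in the unweighted case.

Koana and Wahlström [KW25] treat weighted linear delta-matroid parity, which gives $\tilde O(Wm^{\omega+1})$ here. Harvey [Har07] gave an algebraic algorithm for weighted linear matroid intersection. Yamaguchi [Yam16] reduced shortest disjoint $\mathcal S$-paths to weighted parity.

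## 2 Our Method and Preliminaries

This section fixes conventions and collects the facts we need about contraction, Pfaffians and polynomial matrices.

**Conventions.** We fix $\omega>2$ such that matrices of order $n$ can be multiplied by a bilinear algorithm in $O(n^\omega)$ operations. Operations in $\mathbb F$ and on weights have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$, $n$ and the relevant one of $W$, $\mathrm{OPT}$, $1/\varepsilon$. High probability means probability at least $1-(m+n)^{-c}$, for any desired constant $c$.

Random field elements are drawn uniformly from a set $\Sigma\subseteq\mathbb F$ whose size is a sufficiently large polynomial in $m+n$. If $\mathbb F$ is too small, we pass to an extension of degree $O(\log(m+n))$. This preserves independence and costs a polylogarithmic factor.

**Bases and contraction.** Write $a_i=D\alpha_i$ and $b_i=D\beta_i$. These vectors lie in $\mathbb F^r$, and we call $r$ the *dimension* of the instance. For a set $I$ of lines, let $V_I$ be the matrix with columns $a_i,b_i$ for $i\in I$.

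Until Section 3.3, $r=O(n)$ is even and the weights are nonnegative integers. A *base* is a matching of size $r/2$, and we look for a base of maximum weight. Let $\mathrm{opt}$ be that weight, with $\mathrm{opt}=-\infty$ if there is no base.

**Definition 2.1.** A set of lines is *extendable* if it is contained in a maximum weight base.

**Definition 2.2.** Let $I$ be a matching, and let $Q$ be a matrix with $r-2|I|$ rows whose kernel is the column space of $V_I$. *Contracting* $I$ means replacing $D$ by $QD$.

A set $M$ is a base of the contracted instance exactly when it is disjoint from $I$ and $I\cup M$ is a base of the original one. Let $\mathrm{opt}_I$ be the optimum after contraction. Then
$$\mathrm{opt}_I\le \mathrm{opt}-w(I).\tag{2.1}$$
If the original instance has a base, equality holds exactly when $I$ is extendable.

**The matrix of an instance.** For $x\in\mathbb F^m$ and an indeterminate $t$, define
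$$X(x)=\sum_{i=1}^m x_i\,t^{w_i}\,b_ia_i^{\mathsf T},\qquad A(x)=X(x)-X(x)^{\mathsf T}.$$
Contraction replaces $A$ by $QAQ^{\mathsf T}$.

Degrees are taken in $t$, with $\deg(f/g)=\deg f-\deg g$ and $\deg 0=-\infty$. Rational functions are expanded in decreasing powers of $t$, and $[t^j]$ extracts the coefficient of $t^j$.

**Proposition 2.1.** *For random $x\in\Sigma^m$, we have $\deg\det A(x)=2\,\mathrm{opt}$ with probability at least $1-r/(2|\Sigma|)$.*

*Proof.* The matrix $A$ is alternating, so $\det A=(\operatorname{Pf}A)^2$. Lovász's expansion ([Lov79]; see also [CLL14]) states that
$$\operatorname{Pf}A(x)=\sum_{M\text{ a base}}\pm\det(V_M)\,t^{w(M)}\prod_{i\in M}x_i .$$
If there is no base, this is zero. Otherwise no power above $t^{\mathrm{opt}}$ occurs, and the coefficient of $t^{\mathrm{opt}}$ is a nonzero polynomial of degree $r/2$ in $x$. Apply the Schwartz–Zippel lemma. ∎

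**Linear circuits.** A *linear circuit* uses only additions and multiplications by constants. If a linear circuit of size $T$ computes a form $\sum_{i=1}^m\lambda_ix_i$, one reverse pass through it finds all the $\lambda_i$ in $O(T+m)$ operations. This is the transposition principle.

For polynomial matrices of order $q$ and degree below $d$, multiplication by a fixed matrix is a linear circuit of size $\tilde O(q^\omega d)$. Whenever we bound the size of a circuit, it can also be built within that bound.

**Polynomial matrices.** A *profile* of a polynomial matrix with $q$ columns is a vector $s\in\mathbb Z_{\ge0}^q$ such that column $j$ has degree at most $s_j$. Its *total* is $\sum_js_j$. The *$s$-degree* of a nonzero vector $v\in\mathbb F[t]^q$ is $\max_j(\deg v_j+s_j)$.

If $B$ has profile $s$, the $s$-degrees of the columns of $N$ form a profile of $BN$. We use the following theorem of Zhou, Labahn and Storjohann.

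**Proposition 2.2 [ZLS12].** *Let $B\in\mathbb F[t]^{p\times q}$ have full row rank, with $q/3\le p<q$, and a profile $s$ of total at most $\Delta$. In $\tilde O(q^{\omega-1}(q+\Delta))$ operations one can compute a polynomial matrix $N$ whose columns form a basis of the right kernel of $B$ and have $s$-degrees summing to at most $\Delta$.*

The next statement is the unbalanced multiplication of [ZLS12]. We include a proof because we need it to be linear in one factor.

**Proposition 2.3.** *Fix $s\in\mathbb Z_{\ge0}^q$ of total at most $\Delta$. Fix a matrix $N$ with $q$ rows and at most $q$ columns, all nonzero, whose $s$-degrees sum to at most $\Delta$. On matrices $B$ with $O(q)$ rows and profile $s$, the map $B\mapsto BN$ has a linear circuit of size $\tilde O(q^{\omega-1}(q+\Delta))$.*

*Proof.* Let $\delta=1+\lfloor\Delta/q\rfloor$. The *class* of an integer $\sigma\ge0$ is the least $h\ge0$ with $\sigma<2^h\delta$. Classify column $j$ of $B$ and row $j$ of $N$ by $s_j$, and classify the columns of $N$ by their $s$-degrees. In each case class $h$ has at most $2q/2^h$ members, so there are $O(\log 2q)$ nonempty classes.

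Consider the block of $N$ with rows of class $h$ and columns of class $g$. It is zero if $g<h$. Otherwise its degree is below $2^g\delta$, and we cut each of its columns into $2^{g-h}$ pieces of degree below $2^h\delta$. The resulting matrix has at most $2q/2^h$ rows and at most $2q/2^h$ columns.

Multiplying the class $h$ columns of $B$ by this matrix takes $O(2^h)$ square products. Their total cost is
$$\tilde O\big(2^h\,(q/2^h)^\omega\,2^h\delta\big)=\tilde O(q^\omega\delta).$$
Shifting and adding these products over all pairs of classes gives $BN$. Every step is linear in $B$. ∎

## 3 Our algorithm

The algorithm keeps a set $M$ of chosen lines, initially empty, together with the instance obtained by contracting $M$. It returns $M$ when the dimension reaches zero.

**The $j$-th iteration.** Here $r$, $a_i$, $b_i$ and $A$ refer to the current instance.

1. **Substitute.** Draw $\xi\in\Sigma^m$ and let $A=A(\xi)$. If $A$ is singular at $t=1$, stop and report that there is no base. Otherwise $A$ is invertible over $\mathbb F(t)$.

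2. **Filter.** For every line $i$ compute
$$\lambda_i=[t^0]\big(t^{w_i}a_i^{\mathsf T}A^{-1}b_i\big).$$
Let $L_j=\{i:\lambda_i\neq0\}$. If $L_j$ is empty, stop with failure.

3. **Sample.** Draw $r$ lines from $L_j$, uniformly and independently. Let $S$ list them in the order drawn, omitting repetitions.

4. **Scan.** Start with $I=\emptyset$. For each $i\in S$ in turn, let $J=I\cup\{i\}$, and replace $I$ by $J$ if
$$\deg\det\big(V_J^{\mathsf T}A^{-1}V_J\big)=-2w(J).\tag{3.1}$$

5. **Contract.** Add $I$ to $M$ and contract $I$.

We allow $K=\lceil(c+1)\log_2(m+n)\rceil+1$ iterations and report failure if they do not suffice.

The matrix $A^{-1}$ is too large to write down. We work with the following description of $X$ instead.

**Definition 3.1.** A *$(\Delta,T)$-assembly* of an instance consists of a vector $(d_1,\dots,d_r)$ of total at most $\Delta$ that is a profile of $X(x)$ for every $x$, and a linear circuit of size at most $T$ that maps $x$ to the coefficients of $X(x)$.

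**Claim 1.** *Given a $(\Delta,T)$-assembly, the filter takes $\tilde O(T+m+r^{\omega-1}(r+\Delta))$ operations.*

**Claim 2.** *Given a $(\Delta,T)$-assembly and $V_S$, the scan takes $\tilde O(T+r^{\omega-1}(r+\Delta))$ operations.*

We prove both claims in Section 3.2, after establishing correctness.

### 3.1 Correctness of our algorithm

**Lemma 3.1.** *Suppose the instance has a base, and fix a set $J$ of lines. With probability at least $1-r/|\Sigma|$ over $\xi$, the matrix $A$ is invertible and*
$$\deg\det\big(V_J^{\mathsf T}A^{-1}V_J\big)\le-2w(J),$$
*with equality exactly when $J$ is extendable. For $J=\{i\}$, on the same event, $\lambda_i\ne0$ exactly when $\{i\}$ is extendable.*

*Proof.* By Proposition 2.1 we may assume $\deg\det A=2\,\mathrm{opt}$, at a loss of $r/(2|\Sigma|)$ in probability. If $J$ is not a matching, the displayed determinant is zero and $J$ is not extendable.

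Otherwise choose an invertible matrix $R$ over $\mathbb F$ such that $RV_J$ consists of the first $2|J|$ unit vectors. The last $r-2|J|$ rows of $R$ form a matrix $Q$ that contracts $J$. Moreover, $V_J^{\mathsf T}A^{-1}V_J$ is the leading principal block of $(RAR^{\mathsf T})^{-1}$. Jacobi's identity for complementary minors gives
$$\det\big(V_J^{\mathsf T}A^{-1}V_J\big)=\frac{\det(QAQ^{\mathsf T})}{(\det R)^2\det A}.$$
Apply Proposition 2.1 to the contracted instance. Except with further probability $r/(2|\Sigma|)$, the right side has degree $2(\mathrm{opt}_J-\mathrm{opt})$. The first assertion now follows from (2.1).

The inverse of an alternating matrix is alternating. For $J=\{i\}$ the determinant therefore equals $(a_i^{\mathsf T}A^{-1}b_i)^2$. Hence $t^{w_i}a_i^{\mathsf T}A^{-1}b_i$ has degree at most zero, with equality exactly when $\{i\}$ is extendable. Equality is equivalent to $\lambda_i\ne0$. ∎

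The *ideal algorithm* replaces the tests in steps 1, 2 and 4 by exact answers. It stops in step 1 exactly when there is no base, and it tests extendability in steps 2 and 4.

Each set it contracts is extendable. By (2.1), it maintains the following invariant whenever the input has a base:
$$w(M)+\mathrm{opt}(\text{current instance})=\mathrm{opt}(\text{input}).\tag{3.2}$$
So its output is a maximum weight base. It remains to bound the number of iterations. Put $L_j=\emptyset$ once the dimension is zero.

**Lemma 3.2.** *In the ideal algorithm, conditioned on the first $j-1$ iterations, $\mathbb E|L_{j+1}|\le|L_j|/2$.*

*Proof.* We may assume $r>0$. For $1\le h\le r+1$, let $I_h$ be the set kept after the first $h-1$ draws. Let $U_h$ consist of the lines $i\notin I_h$ for which $I_h\cup\{i\}$ is extendable.

Subsets of extendable sets are extendable. Also, the optimal bases after contraction correspond to the optimal bases containing $I_{r+1}$. Therefore
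$$L_j=U_1\supseteq U_2\supseteq\dots\supseteq U_{r+1}=L_{j+1}.$$
A line drawn earlier is not in $U_h$, so omitting repetitions has no effect. Given the earlier draws, draw $h$ is kept with probability $|U_h|/|L_j|$. At most $r/2$ lIf the dimension is positive and a base exists, then $L_j\ne\emptyset$. By Markov's inequality, the ideal algorithm needs more than $K$ iterations with probability at most $m2^{-K}\le\frac12(m+n)^{-c}$.

**Theorem 3.1.** *With high probability, the algorithm returns a maximum weight base or correctly reports that none exists.*

*Proof.* Run the real and ideal algorithms with the same random choices for step 3, and fix those choices. This determines the whole ideal run, including its at most $K(m+r+1)$ tests, independently of the vectors $\xi$.

Each of these tests receives the right algebraic answer except with probability $r/|\Sigma|$. For step 1 this is Proposition 2.1 with all weights zero. For steps 2 and 4 it is Lemma 3.1. If all the answers are right, the two runs coincide by induction. Taking $|\Sigma|\ge 2Kr(m+r+1)(m+n)^c$ completes the proof. ∎

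### 3.2 Implementation

We first prove the two claims and then construct assemblies. To shorten notation, we assume $\Delta\ge r$ in the proofs of the claims; increasing $\Delta$ to $r$ does not change their bounds.

**Removing the transpose.** The matrix $X=X(\xi)$ has a profile of small total, but $A=X-X^{\mathsf T}$ need not. We repair this by partial linearization, as in [GSSV12].

Let $\delta=1+\lfloor\Delta/r\rfloor$ and $h_j=\lfloor d_j/\delta\rfloor$. Row $j$ of $X^{\mathsf T}$ has degree at most $d_j$. Write it as $\sum_{h=0}^{h_j}t^{h\delta}\rho_{j,h}$, where each row $\rho_{j,h}$ has degree below $\delta$. Let $\hat A$ be the square matrix of the following system in the unknowns $(u,z)$:
$$(Xu)_j-z_{j,0}=v_j\qquad(1\le j\le r),$$
$$z_{j,h}-t^\delta z_{j,h+1}-\rho_{j,h}u=0\qquad(1\le j\le r,\ 0\le h\le h_j).$$
Here $z_{j,h_j+1}$ stands for zero.

The second group of equations determines $z$ from $u$ and gives $z_{j,0}=(X^{\mathsf T}u)_j$. The first group then says $Au=v$. So $\hat A$ is invertible, and the leading $r\times r$ block of $\hat A^{-1}$ is $A^{-1}$.

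The order of $\hat A$ lies between $2r$ and $3r$. Assign $d_j+\delta$ to the column of $u_j$, and $\delta$ to every other column. This is a profile $\hat s$ of $\hat A$, of total at most $\Delta+3r\delta\le7\Delta$.

**Proof of Claim 1.** We first show the following.

> $(*)$ Let $B\in\mathbb F[t]^{q\times q}$ be nonsingular, with $q\le 3r$ and a profile $s$ of total at most $7\Delta$. On $q\times q$ matrices $H$ with profile $s$, the form $H\mapsto[t^0]\operatorname{tr}(HB^{-1})$ has a linear circuit of size $\tilde O(q^{\omega-1}\Delta)$.

If $q=1$, the form is $\sum_{k\le s_1}([t^k]H)\cdot([t^{-k}]B^{-1})$. Its constants are found by power series inversion in $\tilde O(\Delta)$ operations.

If $q>1$, we use the block diagonalization of [JV05, ZLS15]. Split the rows of $B$ into nearly equal parts $B_1,B_2$, and split $H$ in the same way. By Proposition 2.2, compute kernel bases $N_1$ of $B_2$ and $N_2$ of $B_1$.

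The two kernels meet only in zero, so $N=[N_1\ N_2]$ is square and nonsingular. Also $BN=\operatorname{diag}(B_1N_1,B_2N_2)$. Since $HB^{-1}=(HN)(BN)^{-1}$,
$$\operatorname{tr}(HB^{-1})=\operatorname{tr}\big(H_1N_1(B_1N_1)^{-1}\big)+\operatorname{tr}\big(H_2N_2(B_2N_2)^{-1}\big).$$

For $k=1,2$, the $s$-degrees of the columns of $N_k$ form a common profile of $B_kN_k$ and $H_kN_k$, again of total at most $7\Delta$. Proposition 2.3 computes $B_kN_k$ and gives a linear circuit for $H_k\mapsto H_kN_k$. We recurse on both terms. Depth $\ell$ of the recursion costs
$$2^\ell\cdot\tilde O\big((q/2^\ell)^{\omega-1}\Delta\big)=\tilde O(q^{\omega-1}\Delta).\tag{3.3}$$
There are $O(\log q)$ depths, which proves $(*)$.

Now take $B=\hat A$. Let $H$ be $X(x)$ padded with zeros, where $x$ is a vector of new inputs and $\hat A$ stays fixed. Then $H$ has profile $\hat s$, and
$$[t^0]\operatorname{tr}(H\hat A^{-1})=[t^0]\operatorname{tr}\big(X(x)A^{-1}\big)=\sum_{i=1}^m\lambda_ix_i .$$
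The assembly followed by the circuit of $(*)$ computes this form. The transposition principle yields all the $\lambda_i$ within the claimed bound. ∎

**Proof of Claim 2.** Let $C=V_S^{\mathsf T}A^{-1}V_S$. Each line of $S$ indexes two rows and two columns of $C$. Write $C[J]$ for a principal submatrix, and $C/I$ for the Schur complement of a nonsingular block $C[I]$.

The set $I$ kept so far satisfies (3.1), so $C[I]$ is nonsingular. We have
$$\det C[I\cup\{i\}]=\det C[I]\cdot\det\big((C/I)[\{i\}]\big).$$
Hence the scan keeps $i$ exactly when
$$\deg\det\big((C/I)[\{i\}]\big)=-2w_i.\tag{3.4}$$

*Representations.* A *representation* of a square rational matrix $C'$ is a pair of square polynomial matrices $(Y,Z)$ with $C'=ZY^{-1}$. It comes with a profile of the stacked matrix $\binom YZ$ of total at most $7\Delta$. The columns of the stacked matrix form a basis, over $\mathbb F(t)$, of the space
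$$\Gamma(C')=\{(y,z):z=C'y\}.$$

*The first representation.* Let $\hat V$ be $V_S$ padded with zero rows. The kernel of $[\hat A\ \ {-\hat V}]$ consists of the vectors $(\hat A^{-1}\hat Vy,\ y)$. Since $1\le|S|\le r$, Proposition 2.2 applies, with the profile $\hat s$ extended by zeros.

Map the resulting basis through the constant map $(u,y)\mapsto(y,\hat V^{\mathsf T}u)$, using Proposition 2.3. Because $\hat V^{\mathsf T}\hat A^{-1}\hat V=C$, this gives a representation of $C$ in $\tilde O(r^{\omega-1}\Delta)$ operations.

*Shrinking a representation.* Let $(Y,Z)$ represent a matrix $C'$ indexed by $q$ lines. Partition these lines into sets $I'$, $J$ and $S''$, with $q/3\le|I'\cup J|<q$ and $C'[I']$ nonsingular. Consider the vectors of $\Gamma(C')$ that satisfy $y_J=0$ and $z_{I'}=0$. In this subspace, $y_{S''}$ is free and determines the whole vector, and
$$z_{S''}=(C'/I')[S'']\,y_{S''}.$$

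In particular, the imposed conditions are independent, so the matrix formed by the rows $Y_J$ and $Z_{I'}$ has full row rank. Let $N$ be the kernel basis of this matrix given by Proposition 2.2. Then $(Y_{S''}N,\ Z_{S''}N)$ represents $(C'/I')[S'']$, and the new profile again has total at most $7\Delta$. By Propositions 2.2 and 2.3, this step costs $\tilde O(q^{\omega-1}\Delta)$.

*The recursion.* A call receives an interval $S'$ of the list $S$ and a representation of $(C/I)[S']$, where $I$ is the set of lines kept before $S'$.

- If $S'=\{i\}$, it evaluates (3.4) as $\deg\det Z-\deg\det Y$, in $\tilde O(\Delta)$ operations.
- Otherwise it splits $S'$ into halves $S_1,S_2$. It shrinks with $(I',J,S'')=(\emptyset,S_2,S_1)$ and recurses on $S_1$, obtaining the kept set $I_1$. It then shrinks the representation it received with $(I_1,S_1\setminus I_1,S_2)$ and recurses on $S_2$.

In the second shrinking step, $(C/I)[I_1]$ is nonsingular because $C[I\cup I_1]$ is. The second call gets the right input because $(C/I)/I_1=C/(I\cup I_1)$. Summing over the recursion as in (3.3) gives $\tilde O(r^{\omega-1}\Delta)$ operations. ∎

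**Two assemblies.** The first assembly exploits sparsity. Contraction changes only $D$, so the vectors $\alpha_i,\beta_i$ stay sparse in all iterations.

**Lemma 3.3.** *If the weights lie in $\{0,\dots,W\}$ with $W\ge1$, there is an $(rW,\ O(\tau+Wn^\omega))$-assembly.*

*Proof.* Take $d_j=W$ for all $j$. The coefficient of $t^w$ in $X(x)$ is
$$D\Big(\sum_{i:\,w_i=w}x_i\beta_i\alpha_i^{\mathsf T}\Big)D^{\mathsf T}.$$
Add the terms with $|\alpha_i||\beta_i|\le n^{\omega-1}$ entry by entry. Add the other terms of weight $w$ in groups of $n$, with one matrix product per group. At most one group per weight is incomplete, so all the inner sums together cost $O(\tau+Wn^\omega)$. The products with $D$ and $D^{\mathsf T}$ cost another $O(Wn^\omega)$. All steps are linear in $x$. ∎

The second assembly uses coordinates adapted to a greedy matching. Discard every line whose two vectors $a_i,b_i$ are dependent. Process the others by nonincreasing weight, keeping each line that leaves the kept set a matching. Let $g$ be the weight of the result.

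**Lemma 3.4.** *The greedy matching can be found in $\tilde O((m+n)n^{\omega-1})$ operations, and every matching has weight at most $2g$. These statements hold for all nonnegative real weights. For integer weights, the instance has an equivalent form with a $(2g,\ \tilde O((m+n+g)n^{\omega-1}))$-assembly, computable within the latter bound.*

*Proof.* Computing all $a_i,b_i$ costs $O((m+n)n^{\omega-1})$.

To run the greedy algorithm on $q$ lines given in $O(q)$ coordinates, express the first half in a basis of its span and recurse on it. Then contract the kept lines and treat the second half in the same way. Apart from the two recursive calls this costs $O(q^\omega)$, so the total is $O(q^\omega)$. We apply this to consecutive groups of $n$ lines, maintaining the matrix that contracts the lines kept so far.

Now list the vectors of the kept lines in greedy order, and extend them to a basis of $\mathbb F^r$. Let $d_j$ be the weight of the line that supplied basis vector $j$, and let $d_j=0$ for the added vectors. Then $d_1\ge\dots\ge d_r$ and $\sum_jd_j=2g$.

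Let $\kappa(w)$ count the indices with $d_j\ge w$, and let $F_w$ be the span of the first $\kappa(w)$ basis vectors. The span of line $i$ contains a nonzero vector of $F_{w_i}$, whether the line was kept or rejected. So a matching has at most $\kappa(w)$ lines of weight at least $w$. Integrating over $w>0$ bounds its weight by $\sum_jd_j=2g$.

Express all lines in the new coordinates. Then replace each pair $(a_i,b_i)$ by another basis of its span, chosen so that $a_i\in F_{w_i}$. This takes $O(r)$ operations per line and does not change the matchings. Column $j$ of $b_ia_i^{\mathsf T}$ now vanishes unless $w_i\le d_j$, so $(d_j)$ is a profile of $X(x)$.

Suppose $m_w>0$ lines have weight $w$. The coefficient of $t^w$ in $X(x)$ is the product of an $r\times m_w$ matrix, linear in $x$, and a constant $m_w\times\kappa(w)$ matrix. Cutting into square blocks of order $\min\{r,\ m_w+\kappa(w)\}$ shows that this product costs $O((m_w+\kappa(w))\,r^{\omega-1})$. Finally, $\sum_wm_w\le m$, and the sum of $\kappa(w)$ over the integers $w\ge0$ is $r+2g$. ∎

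Steps 1, 3 and 5, and the computation of $V_S$, take $\tilde O(T+m+r\Delta+n^\omega)$ operations. Every matching of a contracted instance is a matching of the input. So in every iteration, $g$ is at most the largest weight $\mathrm{OPT}$ of a matching in the input. Multiplying the cost of an iteration by $K=O(\log(m+n))$ gives the following.

**Theorem 3.2.** *A maximum weight base can be found, or its absence reported, with high probability within either of these bounds:*

*(i) $\tilde O(\tau+Wn^\omega)$ operations, for weights in $\{0,\dots,W\}$ with $W\ge1$;*

*(ii) $\tilde O((m+n+\mathrm{OPT})\,n^{\omega-1})$ operations, for nonnegative integer weights.*

### 3.3 From bases to matchings and paths

**Matchings of any size.** Append a zero row to $D$ if necessary, so that $r$ is even. Then append the identity matrix of order $r$ as new columns. Add $r/2$ auxiliary lines of weight zero, whose vectors have independent random entries in the new coordinates and zeros elsewhere. This leaves $\mathrm{OPT}$ unchanged and keeps $\tau$ within $O(\tau+n^\omega)$.

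Fix a maximum weight matching $M^*$, and join to it the first $r/2-|M^*|$ auxiliary lines. The determinant of the resulting $r$ vectors is a nonzero polynomial of degree at most $r$ in the random entries. So $M^*$ extends to a base with high probability.

Conversely, deleting the auxiliary lines from any base leaves a matching of the same weight. Theorem 3.2 therefore proves the first assertions of Theorems 1.2 and 1.3. Theorem 1.1 is the case $\tau=m\le n^2$.

**Matchings of prescribed size.** The cases $k=0$ and $2k>r$ are trivial. Otherwise replace $D$ by $RD$, where $R$ is a random $2k\times r$ matrix. Every base of the new instance is an original matching of size $k$. A fixed optimal matching of size $k$ is a new base with probability at least $1-2k/|\Sigma|$.

To minimize instead of maximize, use the weights $W-w_i$. This completes the proof of Theorem 1.2.

**Approximation.** Compute $g$ by Lemma 3.4, so that $g\le\mathrm{OPT}\le2g$. If $g=0$, return the empty matching. Otherwise put $\mu=\varepsilon g/n$ and solve the instance with weights $\lfloor w_i/\mu\rfloor$ exactly. Its optimum is at most $2n/\varepsilon$.

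A matching has at most $n/2$ lines, so rounding loses at most $\mu n/2\le\varepsilon\,\mathrm{OPT}$. This completes the proof of Theorem 1.3.

**Proof of Corollary 1.4.** We use a variant of the reductions of Schrijver [Sch03, Chapter 73] and Yamaguchi [Yam16]. Work over a prime field of polynomial size, and give the terminal classes distinct nonzero labels.

Each nonterminal $v$ gets two coordinates, and $\phi_v$ embeds $\mathbb F^2$ onto them. Each terminal $v$ gets one coordinate, and $\phi_v(y)=(y_1+\theta y_2)e_v$, where $\theta$ is the label of its class. There are two kinds of lines:

- Each edge $uv$ gives the pair of images of $(1,0)$ and $(0,1)$ under $\phi_u-\phi_v$. Its weight is the length of the edge.
- Each nonterminal $v$ gives a *loop* of weight zero, the pair of images of the same two vectors under $\phi_v$.

The dimension is at most $2n$, and $\tau=O(m+n)$.

A linear dependence among chosen lines assigns a vector of $\mathbb F^2$ to each edge and loop, so that the signed sum at every vertex $v$ lies in $\ker\phi_v$. Any cycle supports a nonzero dependence. On a tree, the signed sums of the edge values can be any vectors that add up to zero, and they determine the edge values.

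Associate the subspace $\mathbb F^2$ with each loop, and the one-dimensional subspace $\ker\phi_v$ with each terminal $v$. A tree with its loops is then independent exactly when its associated subspaces form a direct sum. So the matchings are the spanning forests, isolated vertices allowed, in which each tree contains exactly one of the following:

- (a) no loop and no terminal;
- (b) one loop and no terminal;
- (c) one terminal and no loop;
- (d) two terminals of different classes and no loop.

Suppose a matching has $p_a$ trees of type (a) and $p_d$ of type (d). Its size is $n$ minus the number of loopless trees, which equals $n-|T|+p_d-p_a$. A matching of size $n-|T|+k$ thus has $p_d\ge k$. It contains $k$ disjoint $\mathcal S$-paths whose total length is at most its weight.

Conversely, take $k$ disjoint $\mathcal S$-paths and add a loop at every nonterminal they miss. This is a matching of size $n-|T|+k$ whose weight is the total length of the paths. The corollary follows by applying Theorem 1.2 to find a minimum weight matching of this size. ∎

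## References

- [CGM92] P. M. Camerini, G. Galbiati, F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *J. Algorithms* 13, 1992.
- [CGS15] M. Cygan, H. N. Gabow, P. Sankowski. Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter, and matchings. *J. ACM* 62, 2015.
- [Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
- [CLL14] H. Y. Cheung, L. C. Lau, K. M. Leung. Algebraic algorithms for linear matroid parity problems. *ACM Trans. Algorithms* 10, 2014.
- [DPS18] R. Duan, S. Pettie, H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms* 14, 2018.
- [GS86] H. N. Gabow, M. Stallmann. An augmenting path algorithm for linear matroid parity. *Combinatorica* 6, 1986.
- [GSSV12] S. Gupta, S. Sarkar, A. Storjohann, J. Valeriote. Triangular $x$-basis decompositions and derandomization of linear algebra algorithms over $K[x]$. *J. Symbolic Comput.* 47, 2012.
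- [GX96] H. N. Gabow, Y. Xu. Efficient theoretic and practical algorithms for linear matroid intersection problems. *J. Comput. System Sci.* 53, 1996.
- [Har07] N. J. A. Harvey. An algebraic algorithm for weighted linear matroid intersection. *SODA*, 2007.
- [Har09] N. J. A. Harvey. Algebraic algorithms for matching and matroid problems. *SIAM J. Comput.* 39, 2009.
- [HI26] K. Hamada, S. Iwata. A shortest augmenting path algorithm for linear matroid parity. arXiv:2610.03030, 2026.
- [HK12] C.-C. Huang, T. Kavitha. Efficient algorithms for maximum weight matchings in general graphs with small edge weights. *SODA*, 2012.
- [HKK19] C.-C. Huang, N. Kakimura, N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. *Math. Program.* 177, 2019.
- [IK22] S. Iwata, Y. Kobayashi. A weighted linear matroid parity algorithm. *SIAM J. Comput.* 51, 2022.
- [JV05] C.-P. Jeannerod, G. Villard. Essentially optimal computation of the inverse of generic polynomial matrices. *J. Complexity* 21, 2005.
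- [KMVV13] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.
- [KW25] T. Koana, M. Wahlström. Faster algorithms on linear delta-matroids. *STACS*, 2025.
- [Lov79] L. Lovász. On determinants, matchings, and random algorithms. *FCT*, 1979.
- [Lov80] L. Lovász. Matroid matching and some applications. *J. Combin. Theory Ser. B* 28, 1980.
- [MS04] M. Mucha, P. Sankowski. Maximum matchings via Gaussian elimination. *FOCS*, 2004.
- [OAI26] OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.
- [Pet12] S. Pettie. A simple reduction from maximum weight matching to maximum cardinality matching. *Inform. Process. Lett.* 112, 2012.
- [RV89] M. O. Rabin, V. V. Vazirani. Maximum matchings in general graphs through randomization. *J. Algorithms* 10, 1989.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
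- [Sto03] A. Storjohann. High-order lifting and integrality certification. *J. Symbolic Comput.* 36, 2003.
- [Ter26] T. Terao. Faster graphic matroid parity: breaking the $nm$ time complexity barrier. arXiv:2611.02287, 2026.
- [Yam16] Y. Yamaguchi. Shortest disjoint $\mathcal S$-paths via weighted linear matroid parity. *ISAAC*, 2016.
- [ZLS12] W. Zhou, G. Labahn, A. Storjohann. Computing minimal nullspace bases. *ISSAC*, 2012.
- [ZLS15] W. Zhou, G. Labahn, A. Storjohann. A deterministic algorithm for inverting a polynomial matrix. *J. Complexity* 31, 2015.
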